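# Exponential Lower Bounds for Branch-and-Cut on Assignment and Partial-Ordering Based ILP Models for the Vertex Coloring Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vertex coloring problem is often solved by applying branch-and-cut to an *assignment* based or a *partial-ordering* based integer linear program. The LP relaxations of these models are weak, and various constraints have been proposed to strengthen them. We prove an unconditional limit on what strengthening, cutting and branching can achieve together. For every fixed $0<\delta<1$ there is an $\varepsilon>0$ such that, on almost all graphs with $n$ vertices and density $n^{-\delta}$, every branch-and-cut tree of size $2^{n^\varepsilon}$ has a dual bound below the chromatic number by a factor of at least $n^\varepsilon$. The tree may use general disjunctions and split cuts with arbitrary coefficients. The result follows from a bound for every graph whose codegrees are small compared with its maximum degree. It also holds for dag-like cutting-plane proofs.

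## 1 Introduction

A coloring of a graph $G$ is *proper* if the ends of every edge have different colors. The *chromatic number* $\chi(G)$ is the least number of colors in a proper coloring. Integer linear programming (ILP) is one of the main tools for computing it.

Jabrayilov and Mutzel [17] distinguish two groups of ILP models. *Explicit* models describe the color of every vertex. They include the assignment model [22] and the partial-ordering models [16, 17], and they have polynomial size. *Independent set based* models include the set covering model [21]. It has exponentially many variables, and its LP value is the fractional chromatic number $\chi_f(G)$.

The explicit models have weak relaxations. The LP value of the assignment model is at most 2, and the strengthened partial-ordering models of [17] exceed 2 on every connected non-bipartite graph. A solver, however, goes on to add cuts and to branch. In the experiments of [17], the explicit models perform best on graphs of low density. This raises the question of how close to $\chi(G)$ they can get with the best possible constraints, cuts and branching decisions.

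Lower bounds for coloring random graphs are known for other methods. McDiarmid [20] treated Zykov's branching scheme, Beame et al. [2] treated resolution, and Conneryd et al. [6] treated polynomial calculus. These results do not apply to ILP solvers, because linear inequalities can count. For example, the coloring instances that Lauria and Nordström [18] proved hard for polynomial calculus are easy for cutting planes.

For cutting planes, exponential lower bounds are known for clique-coloring formulas, in which the graph itself is variable [24]. They are also known for random CNF formulas of logarithmic width [10, 15] and for the binary encoding of the clique problem on random graphs [7]. Sheshadri [26] extended the first of these results to Lovász–Schrijver proofs. For trees with general disjunctions, see Dey, Dubey and Molinaro [8] and Gläser and Pfetsch [13]. To our knowledge, no superpolynomial lower bound was known in either setting for coloring random graphs, or for approximating $\chi(G)$ within a growing factor.

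*Our contribution.* Let $\Delta$ be the maximum degree of $G$, and let $L$ be the ratio of $\Delta$ to the maximum codegree.

- If $L$ is at least a suitable power of $\log n$, then every branch-and-cut tree of size $2^{L^{1/250}}$ has dual bound at most $\Delta/L^{1/250}$ (Theorem 7). This covers all assignment and partial-ordering models of [17], including their symmetry breaking. Any number of further constraints derived from small subgraphs may be added for free.
- On random graphs of density $n^{-\delta}$, trees of size $2^{n^{\Omega(1)}}$ therefore leave a gap of $n^{\Omega(1)}$ (Theorem 10). They miss even the root bound of the set covering model by this factor.
- At density $1/\operatorname{polylog} n$, quasi-polynomial trees reach $(1-o(1))\chi(G)$. Asymptotically, the random graphs of low density are thus the harder ones for the explicit models.

*Outline.* Section 2 fixes notation, and Section 3 describes the models and the trees. Section 4 contains the proofs. Section 5 relates the results to computations and states what remains open.

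## 2 Notations

We write $[k]=\{1,\dots,k\}$. The graph $G=(V,E)$ is connected and has $n\ge2$ vertices. The neighborhood of $v$ is $N(v)$, the maximum degree is $\Delta$, and the independence number is $\alpha$. Recall that $\chi\ge\chi_f\ge n/\alpha$. We set
$$\lambda=\max\Big\{1,\ \max_{u\ne v}|N(u)\cap N(v)|\Big\},\qquad L=\Delta/\lambda .$$
For example, $L=\Delta$ if $G$ has no 4-cycle.

The random graph $G(n,\pi)$ contains each edge independently with probability $\pi$. *With high probability* means with probability tending to 1 as $n\to\infty$. A random set $R$ is *$\kappa$-spread* if $\Pr[F\subseteq R]\le\kappa^{|F|}$ for every set $F$ (cf. [1]).

## 3 Assignment and partial-ordering based models

Let $\chi(G)\le H\le n$. All variables are binary. We call the constraints indexed by an edge $uv$ the *edge constraints*.

### 3.1 The assignment model

The model ASS minimizes $\sum_{i\in[H]}w_i$ subject to
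$$\sum_{i}x_{vi}=1,\qquad w_i\le\sum_v x_{vi},\qquad w_{i+1}\le w_{i}$$
for all applicable $v$ and $i$. Its edge constraints are $x_{ui}+x_{vi}\le w_i$.

### 3.2 The partial-ordering models

The variable $g_{i,v}$ states that the color of $v$ exceeds $i$. Put $g_{0,v}=1$ and $x_{vi}=g_{i-1,v}-g_{i,v}$, and fix a vertex $q$. The model POP minimizes $1+\sum_{i\in[H]}g_{i,q}$ subject to
$$g_{H,v}=0,\qquad g_{i-1,v}\ge g_{i,v},\qquad g_{i,q}\ge g_{i,v}.$$
Its edge constraints are $x_{ui}+x_{vi}\le1$.

The model POP1 replaces the right-hand side of the edge constraints by $g_{\max\{i-1,1\},q}$. The model POP2 also requires $g_{i+1,q}\ge g_{i,v}$ for $v\in N(q)$ and $i<H$. The hybrid models POPH, POPH1 and POPH2 keep the $x_{vi}$ as variables.

By a *model* we mean any of these seven programs. As in [17], we allow a clique $Q\ni q$ whose other vertices are fixed to the colors $1,\dots,|Q|-1$. The choice $Q=\{q\}$ fixes nothing. Every model has at most $2n^2$ variables and optimal value $\chi(G)$.

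### 3.3 Strengthening, branching and cutting

For $Y\subseteq V$, relax the model by keeping edge constraints only for the edges of $G[Y]$. A linear inequality is *$s$-local* if, for some $Y$ with $|Y|\le s$, it holds for all binary solutions of this relaxation. The constraints of the model itself are 2-local. Clique and odd-cycle inequalities on at most $s$ vertices are $s$-local. An *$s$-strengthened model* is a model with any finite number of $s$-local inequalities added.

A *tree* is a binary tree in which every inner node branches on a disjunction
$$a^\top z\le b\quad\vee\quad a^\top z\ge b+1,$$
where $z$ is the vector of variables and $a,b$ are integral. The *dual bound* of the tree is the least LP value of its leaves. An infeasible leaf has value $+\infty$.

Trees also capture cuts (cf. [3]). Let $a^\top z\le b$ be a split cut, for instance a Chvátal–Gomory cut, scaled so that $a$ is integral. Branch on $a^\top z\le\lfloor b\rfloor$, and close the other child with the split that produced the cut. This adds two infeasible leaves. Hence a branch-and-cut run with $S$ leaves and $S'$ split cuts yields a tree with at most $S+2S'$ leaves whose dual bound is at least as large.

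A *cutting-plane refutation* of a system is a sequence of linear inequalities ending in $0\le-1$. Each of them belongs to the system or is implied, over binary vectors, by two earlier ones. Inequalities may be reused.

## 4 Polyhedral Results

We divide the vertices among $t$ parties. Each party colors its own vertices at random, using far fewer than $\Delta$ colors. Many edges between parties are then monochromatic, but we show that a short proof cannot locate one.

The number of parties matters. A single party leaves a given color unused on the neighborhood of a given vertex with constant probability, although all parties together almost never do.

Throughout, $t$ is larger than a suitable absolute constant.

### 4.1 From trees to derivations

Let $\Omega=\Omega_1\times\dots\times\Omega_t$ be finite. A *threshold set* has the form
$$\Big\{X\in\Omega:\ \sum_j f_j(X_j)>0\Big\}$$
with arbitrary real functions $f_j$. A *derivation* from a family $\mathcal T$ is a sequence $T_1,\dots,T_N=\Omega$ of threshold sets. Each of them is empty, belongs to $\mathcal T$, or is contained in the union of two earlier ones, which need not be distinct. Derivations are a special case of the simplex-dags of Göös, Koroth, Mertz and Pitassi [14].

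Let $z:\Omega\to\{0,1\}^\nu$ be a map in which each coordinate depends on at most one $X_j$. The *violation set* of a linear inequality consists of the tuples $X$ for which $z(X)$ violates it. It is a threshold set. Equations count as two inequalities.

The next lemma adapts the simulation of Fleming et al. [9] and the binary search of Gläser and Pfetsch [13] to $t$ parties. It uses the theorem of Muroga, Toda and Takasu [23]: every linear inequality is equivalent on $\{0,1\}^\nu$ to one whose coefficients and right-hand side are integers of absolute value $2^{O(\nu\log\nu)}$.

**Lemma 1.** *Let $\nu$ be sufficiently large, $J=(\nu^2+1)(t+1)$ and $\beta=\log_2(3J)$. Suppose that a linear system in $\nu$ variables has a tree with $S$ leaves, all infeasible. Then there is a derivation from its violation sets of length at most $(2\nu+2)S^{1+\beta}$.*

*Proof.* We use induction on $S$. If $S=1$, a positive combination of at most $\nu+1$ inequalities gives $0\le-1$. List their violation sets, followed by those of the partial sums.

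Let $S>1$, and let the children of the root have $S_1\le S_2$ leaves. Let $\Pi_1,\Pi_2$ be their derivations. Let $D$ be the set of tuples $X$ for which $z(X)$ satisfies the branching inequality of the first child. Besides the violation sets of the system, $\Pi_1$ uses $\Omega\setminus D$ and $\Pi_2$ uses $D$. It therefore suffices to derive $D$ and append $\Pi_2$.

By [23], we can write $D=\{\sum_jh_j(X_j)\ge0\}$ with integer-valued functions $|h_j|<2^{\nu^2}$. Consider the $J$ functions
$$\sum_j\big\lfloor h_j(X_j)/2^e\big\rfloor-o\qquad(0\le e\le\nu^2,\ \ 0\le o\le t).$$
Call them $\varphi_1,\dots,\varphi_J$ in lexicographic order of $(e,o)$. Put $D_i=\{\varphi_i\ge0\}$ and $D_{J+1}=\emptyset$. Then
$$D_1=D,\qquad D_i\subseteq D,\qquad\{\varphi_i\ge1\}\subseteq D_{i+1}.$$
The last inclusion is immediate if $o<t$. If $o=t$ and $e<\nu^2$, it follows from $\lfloor y/2\rfloor\ge(y-1)/2$ for integers $y$. If $i=J$, it holds because all the floors are nonpositive.

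Suppose that $D_{i+1}$ has been derived. Replace each set $T$ of $\Pi_1$ by
$$T'=\{\varphi_i\ge1\}\cup\big(\{\varphi_i=0\}\cap T\big).$$
This is a threshold set, obtained by adding a large multiple of $\varphi_i$ to the sum that defines $T$. The replacement preserves inclusions in unions. If $T$ is empty or equals $\Omega\setminus D$, then $T'\subseteq D_{i+1}$. If $T$ is a violation set of the system, we list $T$ first and use $T'\subseteq D_{i+1}\cup T$. The last set is $\Omega'=D_i$.

Doing this for $i=J,\dots,1$ derives $D$. The total length is at most $3J|\Pi_1|+|\Pi_2|$. The claim follows since $3JS_1^\beta=(2S_1)^\beta\le S^\beta$. ∎

### 4.2 Length of derivations

In this subsection we use the parameters
$$\eta=t^{-110},\qquad 0<p\le\eta,\qquad\kappa=t^{42}p,\qquad d=t^4,\qquad r=4t^2 .$$
Let $\Gamma$ be a $t$-partite graph on a set $U=U_1\cup\dots\cup U_t$ of *points*, with $|U|+1\le e^t$. We write $\Gamma(R)$ for the set of neighbors of $R$. For all $j$ and all distinct points $a,b$, we assume
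$$|\Gamma(a)\cap U_j|\le1/p,\qquad|\Gamma(a)\cap\Gamma(b)|\le\eta/p.\tag{1}$$

We use the following terms.

- A *state* of party $j$ is a set $X\subseteq U_j$. Under the measure $\mu$, a state contains each point of $U_j$ independently with probability $p$.
- A state $X$ *avoids* $R\subseteq U$ if $X\cap\Gamma(R)=\emptyset$.
- A *piece with core* $\xi\subseteq U_j$ is a family $A$ of states of party $j$ such that $\mu(A)\ge e^{-d}$ and $X\setminus\xi$ is $\kappa$-spread for $X\sim\mu(\cdot\mid A)$. Its members need not contain $\xi$.
- A *selector of size $m$* assigns to each state $X$ a subset $\sigma(X)\subseteq X$ of at most $m$ points.
- A tuple $(X_1,\dots,X_t)$ is *$\sigma$-clean* if every $X_j$ avoids $\bigcup_i\sigma(X_i)$.

Lemmas 2 and 3 find clean tuples in products of pieces. Lemmas 4 and 5 supply the pieces.

**Lemma 2.** *Let $R\subseteq U$ be a $t^{-14}$-spread random set with $|R|\le r$. Let $Z=Z(R)\subseteq\Gamma(R)\cap U_j$ satisfy $\Pr[u\in Z]\le t^{-7}$ for every point $u$. Then the states of party $j$ that meet every possible value of $Z$ have measure less than $e^{-2d}$.*

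*Proof.* For $Y\subseteq U_j$, put $\ell_Y(X)=\mathbf 1[X\cap Y=\emptyset]\,(1-p)^{-|Y|}$.

*An upper tail bound.* Extend $R$ to any random triple $(R,Y,\omega)$ with $Y\subseteq\Gamma(R)\cap U_j$ and $0\le\omega\le1$. Let $\Phi(X)=\mathbb E[\omega\,\ell_Y(X)]$. Using $3d$ independent copies of the triple, we have
$$\mathbb E_{X\sim\mu}\,\Phi(X)^{3d}=\mathbb E\prod_{h=1}^{3d}\omega_h(1-p)^{-o_h},\qquad o_h=\big|Y_h\cap(Y_1\cup\dots\cup Y_{h-1})\big|.$$
Fix the first $h-1$ copies and let $B=R_1\cup\dots\cup R_{h-1}$. Then $|B|\le12t^6$, and (1) gives
$$p\,o_h\le|R_h\cap B|+r|B|\eta\le|R_h\cap B|+\tfrac12 .$$
Since $(1-p)^{-1/p}\le4$, the $h$-th factor is at most $2(\omega_h+4^{|R_h\cap B|}-1)$. Moreover,
$$\mathbb E\,4^{|R_h\cap B|}=\sum_{F\subseteq B}3^{|F|}\Pr[F\subseteq R_h]\le(1+3t^{-14})^{12t^6}\le1+t^{-7}.$$
So each factor has conditional expectation at most $2(\mathbb E\omega+t^{-7})$. Markov's inequality yields
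$$\mu\big\{\Phi>6(\mathbb E\omega+t^{-7})\big\}\le e^{-3d}.\tag{2}$$

*A martingale.* Enumerate $U_j$ as $u_1,u_2,\dots$ and let $Z_{<i}=Z\cap\{u_1,\dots,u_{i-1}\}$. Put
$$b_i(X)=\frac{\mathbb E\big[\mathbf 1[u_i\in Z]\,\ell_{Z_{<i}}(X)\big]}{1-p}.$$
This depends only on $X\cap\{u_1,\dots,u_{i-1}\}$. Telescoping gives
$$\mathbb E\,\ell_Z(X)=1-\sum_i b_i(X)\big(\mathbf 1[u_i\in X]-p\big).\tag{3}$$

Apply (2) for each $i$ with $\omega=\mathbf 1[u_i\in Z]$ and $Y=Z_{<i}$. Apply it once more with $\omega=p|Z|/r$ and $Y=Z_{<i}$ for a uniformly chosen $u_i\in Z$, taking $Y=\emptyset$ if $Z=\emptyset$. Outside a set of measure $(|U|+1)e^{-3d}$, we obtain
$$\max_i b_i\le b:=24t^{-7},\qquad p\sum_ib_i\le24r.\tag{4}$$

Consider the martingale with increments $\min\{b_i,b\}(\mathbf 1[u_i\in X]-p)$, which are at most $b$ in absolute value. Suppose that $X$ satisfies (4) and meets every value of $Z$. Then the left-hand side of (3) vanishes, so the martingale ends at 1. Its conditional variances sum to at most $v=24rb=O(t^{-5})$.

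By Freedman's inequality [11], a martingale with increments bounded by $b$ reaches 1 with total conditional variance at most $v$ with probability at most $\exp(-1/(2b+2v))$. Here this is at most $e^{-3d}$. The total measure is at most $(|U|+2)e^{-3d}<e^{-2d}$. ∎

**Lemma 3.** *For each $j$, let $A_j$ be a piece with core $\xi_j$ whose members avoid $\xi_1\cup\dots\cup\xi_t$. Then $A_1\times\dots\times A_t$ contains a $\sigma$-clean tuple for every selector $\sigma$ of size $4t$.*

*Proof.* Draw $X_j\sim\mu(\cdot\mid A_j)$ independently. Put $F_j=\sigma(X_j)\setminus\xi_j$ and $R_j=\bigcup_{i\ne j}F_i$. The set $R_j$ is $\kappa$-spread, has at most $r$ points, and is independent of $F_j$.

Let $U_j^*$ consist of the points $u\in U_j$ with $\Pr[u\in\Gamma(R_j)]>t^{-9}$. For an independent copy $R_j'$ of $R_j$, we have $\mathbb E|R_j\cap R_j'|\le r\kappa$. Hence, by (1),
$$t^{-18}|U_j^*|\le\mathbb E\,\big|\Gamma(R_j)\cap\Gamma(R_j')\cap U_j\big|\le(r^2\eta+r\kappa)/p .$$
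Every $X_i$ avoids $\xi_j$, so $U_j^*\cap\xi_j=\emptyset$. Using $\kappa\le t^{-68}$, we get
$$\Pr[X_j\cap U_j^*\ne\emptyset]\le\kappa|U_j^*|\le t^{60}(r^2\eta+r\kappa)\le t^{-2}.$$

Define
$$A_j(F)=\{X\in A_j:\ \sigma(X)\setminus\xi_j=F,\ \ X\cap U_j^*=\emptyset\}.$$
We say that party $j$ *fails* if no member of $A_j(F_j)$ avoids $R_j$. The set $F_j$ has at most $e^{4t^2}$ possible values, and $\mu(A_j)\ge e^{-d}$. Therefore
$$\Pr\big[\mu(A_j(F_j))<e^{-2d}\big]\le t^{-2}+e^{4t^2-d}<\frac1{2t}.$$

Now fix $F$ with $\mu(A_j(F))\ge e^{-2d}$. Suppose that, with probability at least $1/(2t)$, no member of $A_j(F)$ avoids $R_j$. Condition on this event. Then $R_j$ is $2t\kappa$-spread, and $Z=(\Gamma(R_j)\cap U_j)\setminus U_j^*$ contains each point with probability at most $2t^{-8}$. Every member of $A_j(F)$ meets every value of $Z$. This contradicts Lemma 2.

Thus each party fails with probability less than $1/t$, and in some outcome no party fails. In that outcome, choose $X_j'\in A_j(F_j)$ avoiding $R_j$ for each $j$. Since $\sigma(X_i')\subseteq F_i\cup\xi_i$, the tuple $X'$ is $\sigma$-clean. ∎

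Put $\rho=2d/\kappa=2t^{-38}/p$, and note that $\rho\ge\eta/p\ge1$.

**Lemma 4.** *Let $\mathcal B$ be a family of states of party $j$ that contains no piece with core $\xi$. Then there is a family $\mathcal K$ of nonempty subsets of $U_j\setminus\xi$, each with at most $d$ points, such that:*

*(a) the states in $\mathcal B$ that contain no member of $\mathcal K$ have measure less than $e^{-d}$;*

*(b) for every set $O$ and every $i\ge0$, at most $\rho^i$ sets $F\in\mathcal K$ satisfy $O\subseteq F$ and $|F\setminus O|=i$.*

*Proof.* Start with $\mathcal B'=\mathcal B$. As long as $\mu(\mathcal B')\ge e^{-d}$, there is a nonempty $F\subseteq U_j\setminus\xi$ with $\mu(F\subseteq X\mid\mathcal B')>\kappa^{|F|}$. Then $\kappa^{|F|}e^{-d}\le p^{|F|}$, so $|F|\le d$. Record $F$, and delete from $\mathcal B'$ all states that contain it.

The recorded sets satisfy (a). Each deletion multiplies the measure by at most $\exp(-\kappa^{|F|})$, so $\sum_F\kappa^{|F|}\le d+1$. Hence $\sum_F\rho^{-|F|}\le(d+1)/(2d)<1$.

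Consider all families that satisfy (a) and consist of subsets of $U_j\setminus\xi$ with at most $d$ points. Let $\mathcal K$ be one of minimum weight $\sum_F\rho^{-|F|}$. Its weight is below 1, so $\emptyset\notin\mathcal K$. If some members contain $O$, we could replace all of them by $O$. Their total weight is therefore at most $\rho^{-|O|}$, which gives (b). ∎

The next lemma is the main step. It gives almost every state one small core that works for *all* sets $R$ avoided by the state, although $R$ may be much larger than the core. A union bound over $R$ would be too weak for this. We use an encoding in the style of Razborov's proof of the switching lemma [25], together with the fact that two neighbors nearly determine a point.

**Lemma 5.** *Let $\mathcal A$ be a family of states of party $j$, and let $f:\mathcal A\to\mathbb R$. Outside a set of measure $2^{1-2t}$, every $X\in\mathcal A$ has a subset $\xi(X)$ of at most $2t$ points with the following property. Whenever $X$ avoids a set $R$ with $|R|\le r$, there is a piece $A\subseteq\mathcal A$ with core $\xi(X)$ whose members $X'$ avoid $R$ and satisfy $f(X')\ge f(X)$.*

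*Proof.* Let $|\xi|\le2t$ and $|R|\le r$. Let $\tau(\xi,R)$ be the largest value of $\min_Af$ over all pieces $A\subseteq\mathcal A$ with core $\xi$ whose members avoid $R$. If there is no such piece, put $\tau(\xi,R)=-\infty$. The family
$$\{X\in\mathcal A:\ X\text{ avoids }R,\ \ f(X)>\tau(\xi,R)\}$$
contains no piece with core $\xi$. Let $\mathcal K(\xi,R)$ be given by Lemma 4. For all pairs $(\xi,R)$, discard the exceptional states of Lemma 4(a). Their total measure is at most $e^{t(2t+r)-d}\le2^{-2t}$.

*The procedure.* For each $\xi$, fix an order of the sets $R$ in which $\tau(\xi,R)$ is nondecreasing. For a remaining state $X$, start with $\xi=\emptyset$ and repeat the following round.

1. Let $R$ be the first set in the order for $\xi$ that $X$ avoids. It exists because $X$ avoids $\emptyset$.
2. If $f(X)\le\tau(\xi,R)$, stop and return $\xi(X)=\xi$.
3. Otherwise, $X$ contains some $F\in\mathcal K(\xi,R)$. Replace $\xi$ by $\xi\cup F$. If now $|\xi|>2t$, stop and *reject* $X$.

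If the procedure returns $\xi$, then $\tau(\xi,R')\ge f(X)$ for every $R'$ avoided by $X$. This is the required property. It remains to bound the measure of the rejected states.

*The encoding.* Let $X$ be rejected, let $C$ be the final value of $\xi$, and let $m=|C|$. Then $2t<m\le2d$. We describe hints from which a decoder who knows $X\setminus C$ can replay the procedure.

The decoder maintains the current set $\xi$, a set $P$ of identified points with $\xi\subseteq P\subseteq C$, and a list $M$ of points known to have a neighbor in $C$. All three start empty. It looks for the first $R$ in the order for $\xi$ that is disjoint from $M$ and avoided by $(X\setminus C)\cup P$. Every set avoided by $X$ passes this test. There are two cases.

*Case 1: $X$ does not avoid $R$.* Then some $a\in R$ has a neighbor $u\in C\setminus P$. We *charge* $a$ to $u$.

- If this is the first charge to $u$, the hint gives the position of $a$ in $R$.
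- Otherwise some $b\in M$ was charged to $u$ before, and $b\ne a$ because $a\notin M$. The hint gives the position of $a$ in $R$ and that of $b$ in $M$. It also gives an *index*, namely the position of $u$ in $\Gamma(a)\cap\Gamma(b)$. By (1), this index is at most $\rho$. The decoder adds $u$ to $P$.

In both subcases, the decoder appends $a$ to $M$ and searches again.

*Case 2: $X$ avoids $R$.* Then $R$ is the set used by the procedure in this round. Let $F$ be the set chosen in step 3. The hint gives $|F|$, $|F\cap P|$, and the positions of the points of $F\cap P$ in $P$. It also gives an *index*, namely the position of $F$ among the members of $\mathcal K(\xi,R)$ of this size that contain $F\cap P$. By Lemma 4(b), this index is at most $\rho^{|F\setminus P|}$. The decoder adds $F$ to $\xi$ and to $P$.

The decoder stops when $|\xi|>2t$. At that moment $\xi=C$, so it knows $X$.

*Counting.* Prefix each hint by a number that tells which of the three kinds it is. Each point of $C$ is charged at most twice, and the sets $F$ partition $C$. Apart from the indices, the hints therefore contain at most $2m+3m+4m=9m$ integers, all in $\{0,\dots,4d\}$. Pad this sequence to length $9m$.

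These integers determine the ranges of the indices. The product of the ranges is at most $\rho^m$, because each point of $C$ enters $P$ exactly once. Hence there are at most $((5d)^9\rho)^m$ hint sequences.

Since $\mu(X)\le(2p)^m\mu(X\setminus C)$, the rejected states have measure at most
$$\sum_{m>2t}\big(2p\rho\,(5d)^9\big)^m=\sum_{m>2t}\big(4\cdot5^9\,t^{-2}\big)^m\le2^{-2t}.$$
Together with the states discarded at the beginning, this gives the bound $2^{1-2t}$. ∎

We now go through a derivation and discard a few states at each line, as in the dag-like lifting theorems [12, 14]. Thresholds defined by large spread families are also used in [26].

**Theorem 6.** *Let $\Omega_j$ be a family of states of party $j$ with $\mu(\Omega_j)\ge1/2$, and let $\Omega=\prod_j\Omega_j$. Suppose that for every $T\in\mathcal T$ there is a selector $\sigma$ of size $t$ such that $T$ contains no $\sigma$-clean tuple. Then every derivation from $\mathcal T$ has length greater than $2^t$.*

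*Proof.* Suppose that $T_1,\dots,T_N$ is a derivation with $N\le2^t$. Write $T_i=\{\sum_jf_{ij}(X_j)>0\}$ and put $\Omega_j^0=\Omega_j$. For $i=1,\dots,N$, apply Lemma 5 to $\Omega_j^{i-1}$ and $f_{ij}$. Let $\Omega_j^i$ be the family of non-exceptional states, and let $\xi^i$ be the resulting selector of size $2t$, extended by $\emptyset$ to all other states. Then
$$\mu(\Omega_j^N)\ge\tfrac12-2^t\cdot2^{1-2t}\ge\tfrac14 .$$

We claim that $T_i$ contains no $\xi^i$-clean tuple from $\prod_j\Omega_j^i$. Otherwise, take the first $i$ for which it contains such a tuple $X$. The set $R=\bigcup_j\xi^i(X_j)$ has at most $r$ points and is avoided by every $X_j$. Lemma 5 gives pieces $A_j\subseteq\Omega_j^{i-1}$ with cores $\xi^i(X_j)$. Their members avoid $R$ and have $f_{ij}$-value at least $f_{ij}(X_j)$. Hence $\prod_jA_j\subseteq T_i$, and Lemma 3 applies.

If $T_i\in\mathcal T$, Lemma 3 contradicts the hypothesis on $\mathcal T$. Otherwise $T_i\subseteq T_a\cup T_b$ with $a,b<i$. Apply Lemma 3 to the selector $\xi^a\cup\xi^b$. It gives a tuple in $T_i\cap\prod_j\Omega_j^{i-1}$ that is both $\xi^a$-clean and $\xi^b$-clean. This contradicts the choice of $i$ and proves the claim.

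Finally, each $\Omega_j^N$ is a piece with empty core, since $4p\le\kappa$. By Lemma 3, their product contains a $\xi^N$-clean tuple. As $T_N=\Omega$, this contradicts the claim. ∎

### 4.3 Dual bound of the strengthened models

**Theorem 7.** *Let $n$ be sufficiently large, let $G$ satisfy $L\ge(\ln n)^{500}$, and put $s=L^{1/250}$. Consider any $s$-strengthened model for $G$.*

*(a) Every tree with at most $2^s$ leaves has dual bound at most $\Delta/s$.*

*(b) After adding the constraint that the objective is at most $\Delta/s$, the system has no cutting-plane refutation with at most $2^s$ inequalities.*

*Proof.* Put
$$t=\lfloor L^{1/111}\rfloor,\qquad p=\frac{t}{2\Delta},\qquad k=\Big\lceil\frac{4\ln(2n)}p\Big\rceil,\qquad K=2k .$$
For large $n$, we have
$$t\ge(\ln n)^4,\qquad s\le t^{0.45},\qquad p\le p\lambda\le t^{-110},\qquad 2\lambda+3\le k,\qquad K\le\Delta/s .$$
If $H<K$, the model has an integer solution of value below $K$, and both claims are trivial. So assume $H\ge K$.

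*Fixed vertices.* Let $v_0$ be a vertex of degree $\Delta$. The clique $Q$ has at most $\lambda+2$ vertices. Extend $Q\cup\{v_0\}$ by neighbors of $v_0$ to a set $W$ of $K$ vertices. Color $W$ bijectively with $[K]$, respecting the precoloring and giving $q$ the color $K$.

For $v\notin W$, let the list $\Lambda(v)$ consist of the colors of $W\setminus(Q\cup\{v_0\}\cup N(v))$. Since $v$ has at most $\lambda$ neighbors in $N(v_0)$, we have $|\Lambda(v)|\ge K-2\lambda-3\ge k$.

*Parties.* Partition $V\setminus W$ into $V_1,\dots,V_t$ so that every vertex has at most $2\Delta/t=1/p$ neighbors in each part. By the Chernoff bound, a random partition violates this with probability at most $nt\,e^{-\Delta/(3t)}<1$.

Let $U_j=\{(v,i):v\in V_j,\ i\in\Lambda(v)\}$. In $\Gamma$, join $(u,i)$ and $(v,i)$ whenever $uv$ is an edge between different parts. Then (1) holds and $|U|+1\le n^2+1\le e^t$.

Call a color $i$ *free* for $v\in V_j$ in a state $X\subseteq U_j$ if $(v,i)\in X$ and $(u,i)\notin X$ for all $u\in N(v)\cap V_j$. The colors of $\Lambda(v)$ are free independently, each with probability at least $p(1-p)^{1/p}\ge p/4$. Let $\Omega_j$ consist of the states in which every vertex of $V_j$ has a free color. Then
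$$\mu(\Omega_j)\ge1-ne^{-kp/4}\ge\tfrac12 .$$

*The map $z$.* Given $X\in\Omega=\prod_j\Omega_j$, give each $v\in V_j$ its least free color in $X_j$. Together with the colors on $W$, this defines $c:V\to[K]$. Only edges between two different parts can be monochromatic. Define $z(X)$ by
$$x_{vi}=\mathbf 1[c(v)=i],\qquad g_{i,v}=\mathbf 1[c(v)>i],\qquad w_i=\mathbf 1[i\le K].$$
Each coordinate depends on at most one $X_j$.

Every color of $[K]$ occurs on $W$, and $q$ is the only vertex of color $K$. Therefore $z(X)$ has objective value $K$. It satisfies all constraints of the unstrengthened model, except for the edge constraints of monochromatic edges.

*Violation sets.* Consider an $s$-local inequality with its vertex set $Y$. Let $\sigma(X_j)=\{(v,c(v)):v\in Y\cap V_j\}$, which is a selector of size at most $s\le t$. If $X$ is $\sigma$-clean, then $c$ is proper on $G[Y]$, so $z(X)$ satisfies the inequality. The constraint that the objective is at most $\Delta/s$ has an empty violation set. By Theorem 6, every derivation from all these violation sets has length greater than $2^t$.

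The violation sets of the inequalities in a cutting-plane refutation form such a derivation. This proves (b).

For (a), suppose that a tree with at most $2^s$ leaves has dual bound above $\Delta/s$. Adding the objective constraint makes all its leaves infeasible. Lemma 1 then gives a derivation of length $2^{O(s\ln n)}$. Since $s\ln n\le t^{0.7}$, this is less than $2^t$, a contradiction. ∎

**Remark 8 (other formulations).** The proof also covers the representatives model in its symmetric form [5]. Let $u$ represent $v$ exactly when $u\in W$ and $c(u)=c(v)$. The lists ensure that $u$ and $v$ are then non-adjacent. In the same way, (b) holds for the usual CNF encoding of colorability with any number $k'\ge\Delta/s$ of colors.

### 4.4 Strength-relationship on random graphs

We first give an upper bound to compare with.

**Lemma 9.** *Every model has a tree with at most $2(n+1)^{\alpha+2}$ leaves and dual bound at least $n/\alpha$.*

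*Proof.* Let $y_i=w_i$ in ASS, and $y_i=g_{i-1,q}$ in the other models. On the LP relaxation, the objective equals $\sum_{i\in[H]}y_i$. The relaxation also implies $\sum_ix_{vi}=1$, $0\le x_{vi}\le y_i\le1$, and $x_{ui}+x_{vi}\le1$ for $uv\in E$.

For $i=1,\dots,H$ in turn, branch on $\sum_vx_{vi}\le\alpha y_i$. In the child that violates this inequality, branch on $y_i$ and then on the $x_{vi}$, one vertex at a time. Stop as soon as two adjacent vertices have value 1. All resulting leaves are infeasible. Since $G$ has at most $(n+1)^\alpha$ independent sets, there are at most $2(n+1)^{\alpha+1}$ such leaves for each $i$.

In the one remaining leaf, the sum of the $H$ inequalities gives $n\le\alpha\sum_iy_i$. ∎

The following theorem combines the two directions.

**Theorem 10.** *Let $\pi=\pi(n)\le1/2$ satisfy $n\pi\ge(\ln n)^2$, and put $D=\min\{n\pi,1/\pi\}$. With high probability, $G=G(n,\pi)$ has the following properties.*

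*(a) Suppose that $D\ge(\ln n)^{2000}$. For every $D^{1/500}$-strengthened model, every tree with at most $2^{D^{1/500}}$ leaves has dual bound at most*
$$\frac{\chi_f(G)}{D^{1/1000}}\le\frac{\chi(G)}{D^{1/1000}} .$$

*(b) Every model has a tree with $2^{O((\ln n)^2/\pi)}$ leaves and dual bound $(1-o(1))\chi(G)$.*

*Proof.* With high probability $G$ is connected, and Chernoff bounds give
$$n\pi/2\le\Delta\le2n\pi,\qquad\lambda\le6n\pi^2+5\ln n .$$
For $a=\lceil2\ln n/\pi\rceil+1$, the expected number of independent sets of size $a$ is at most $n^ae^{-\pi a(a-1)/2}/a!\le1/a!$. So with high probability $\alpha\le3\ln n/\pi$, and then $\chi_f\ge n/\alpha\ge\Delta/(6\ln n)$.

Under the hypothesis of (a), we get $L\ge D/(22\ln n)\ge\sqrt D$. Thus Theorem 7 applies with $s\ge D^{1/500}$. The dual bound is at most
$$\frac{6\chi_f\ln n}{D^{1/500}}\le\frac{\chi_f}{D^{1/1000}} .$$

Part (b) follows from Lemma 9, because $\chi=(1+o(1))\,n/\alpha$ with high probability by the theorems of Bollobás [4] and Łuczak [19]. ∎

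For $\pi=n^{-\delta}$, part (a) gives the statement of the abstract with $\varepsilon=\min\{\delta,1-\delta\}/1000$. For $\delta\le1/2$, the least number of leaves needed for a dual bound of $\chi(G)/2$ lies between $2^{n^{\delta/500}}$ and $2^{n^{\delta+o(1)}}$, for each of the seven models.

## 5 Relation to Computational Results

We report no new experiments. Our exponents are not optimized, and the bounds say nothing at the size of the DIMACS instances. They do point in the same direction as some of the data in [17]. On the random graph `DSJC250.1`, for example, the three explicit models tested there end with lower bound 5, while the independent set based code of Held, Cook and Sewell reaches 7.

Three questions remain open.

**(Q1)** Does a similar bound hold for random graphs of constant average degree? Theorem 7 needs at least polylogarithmic degree.

**(Q2)** How large is the true gap? On graphs without 4-cycles we bound the dual bound by $\Delta^{1-1/250}$, and it may be much smaller.

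**(Q3)** What happens with semidefinite cuts, or with pruning by symmetry during the search? Neither is captured by the trees of Section 3.3.
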